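\documentclass[floatfix,nofootinbib,notitlepage]{revtex4-1}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\tr}{tr}
\def\cc{\mathbb{C}}
\def\ee{\mathbb{E}}
\def\ff{\mathbb{F}}
\def\ii{\mathbb{I}}
\def\hs{\mathrm{HS}}
\def\trho{\tilde\rho}

\begin{document}

\title{Certifying Irreducible Subspaces of Compact Group Representations in Subcubic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a faster algorithm for certifying that an $n\times n$ matrix $\pi$ is within Frobenius distance $\epsilon$ of the projection onto an irreducible subspace of a unitary representation.
The method of Montealegre-Mora, Rosset, Bancal and Gross takes time $O((n^3\log n+Dd^2\log d)\log\frac1p)$, where $d$ is the dimension of the subspace, $D$ the cost of a group multiplication, and $p$ the false positive rate.
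Our algorithm takes $O(n^2\log\frac dp+nd^{\omega-1}\log^5 d\,\log\frac1p)$ arithmetic operations, where $\omega$ is an exponent for matrix multiplication.
It never multiplies group elements, and it also provably accepts inputs within distance $\epsilon/2$ with probability $1-p$.
It assumes that $\epsilon\le1/100$ and that Haar-random representation matrices can be drawn in time $O(n^2)$ with entrywise error $\epsilon/(100n)$.
Both this noise tolerance and the number of samples are optimal up to constant factors.
Under a stronger accuracy assumption, a second algorithm needs only $\log_2(d^2/p)+O(1)$ samples, which is optimal up to an additive constant.
For permutation and monomial representations that can be sampled in time $O(n)$, it runs in time $O(n^2\log\frac dp\log\frac1p)$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A semi-definite program with a symmetry can be replaced by a much smaller one, once the representation of the symmetry group has been split into irreducible subspaces~\cite{gp}.
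Software such as RepLAB~\cite{replab} finds this splitting by a randomized floating-point heuristic that runs in cubic time.
Whatever is computed from the reduced program is only as trustworthy as the splitting, so the output of the heuristic has to be checked.

There are decomposition methods with built-in guarantees.
Dixon's procedure for finite groups~\cite{dixon} was extended to noisy input by Babai and Friedl~\cite{bf}, and Maehara and Murota~\cite{mm} treat general $*$-algebras.
According to the comparison in Ref.~\cite{mrbg}, these two methods take time $O(n^5)$ and $O(n^6)$ in dimension $n$.
Specialized methods exist for particular groups, such as the symmetric group~\cite{olver}.

Montealegre-Mora, Rosset, Bancal and Gross~\cite{mrbg} proposed to keep the heuristic and to certify each candidate projection $\pi$ afterwards.
Their main result assumes Haar samples of the representation with entrywise error $o(1/(n^3\log n))$.
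For a distance $\epsilon=o(1/(n^2\log n))$ and a false positive rate $p$, their test takes time
\begin{align}
  \label{eq:old}
  O\Big(\big(n^3\log n+Dd^2\log d\big)\log\frac1p\Big),
\end{align}
where $d=\tr\pi$ and $D$ is the cost of one group multiplication.
The test also needs a bound on the number of generators of the group.
Its false negative rate is bounded in the noiseless limit and only estimated otherwise.
We know of no later improvement of this result.

In this paper we remove the second term of~\eqref{eq:old}, make the first term subcubic, and bound both error rates.
Fix $\omega\in[2,3]$ such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations; $\omega=2.372$ is admissible~\cite{alman}.
For an input $\pi$ we write
\begin{align*}
  d:=\max\{2,\lceil\|\pi\|_F^2\rceil\}.
\end{align*}
If $\pi$ is close to a nonzero projection, then $d$ is its rank up to a constant factor.
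Time is counted in exact arithmetic operations.

\begin{result}
  \label{res:main}
  Let $\rho$ be a unitary representation of a compact group $G$ on $\cc^n$, and let $0<\epsilon\le1/100$ and $0<p\le1/8$. Assume that:
  \begin{enumerate}
    \item A Haar-random $g\in G$ and a matrix $\trho(g)$ can be produced in time $O(n^2)$.
    \item $|\trho(g)_{ij}-\rho(g)_{ij}|\le\epsilon/(100n)$ for all $g,i,j$.
  \end{enumerate}
  Then there is an algorithm with input $\pi\in\cc^{n\times n}$, $\epsilon$, $p$ and the following properties.
  \begin{enumerate}
    \item{}[False positive rate] If no projection onto an irreducible invariant subspace lies within Frobenius distance $\epsilon$ of $\pi$, it returns \emph{True} with probability at most $p$.
    \item{}[False negative rate] If such a projection lies within distance $\epsilon/2$, it returns \emph{False} with probability at most $p$.
    \item{}[Runtime] It draws $O(\log(d/p))$ samples, performs no group operations, and stops in time
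    \begin{align*}
      O\Big(n^2\log\frac dp+n\,d^{\,\omega-1}\log^5 d\,\log\frac1p\Big).
    \end{align*}
  \end{enumerate}
\end{result}

For $\omega<3$ this is $o(n^3)\log(1/p)$, whatever the value of $d$.
For $d\le n^{0.72}$ it is $O(n^2\log(d/p))$, the cost of writing down the samples.\footnote{A recent preprint~\cite{openai} allows any $\omega>9/4$, which would extend this range to $d\le n^{0.79}$. Nothing below depends on it.}

The representations met in applications can often be applied to a vector much faster than a dense matrix.
Our second result exploits this and uses fewer samples, but it needs more accurate data.

\begin{result}
  \label{res:fast}
  Let $\rho,\epsilon,p$ be as in Result~\ref{res:main} and put $r=\lceil\log_2(d^2/p)\rceil+17$. Assume that:
  \begin{enumerate}
    \item Drawing a Haar sample $\trho(g)$, and applying it to a vector, each take time $O(\tau)$, where $\tau\ge n$.
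    \item $|\trho(g)_{ij}-\rho(g)_{ij}|\le\min\{\epsilon,1/d\}/(200\,rn)$ for all $g,i,j$.
  \end{enumerate}
  Then the two error rates of Result~\ref{res:main} can be achieved with $r$ samples and no group operations, in time $O(n\tau\log(d/p)\log(1/p))$.
\end{result}

A permutation or monomial matrix is applied in time $O(n)$, and a tensor power of a matrix of fixed size in time $O(n\log n)$.
If sampling is equally fast, the runtime is thus nearly quadratic for all $d$.
Our last result shows how little room is left.

\begin{result}
  \label{res:lower}
  Let $n\ge2$ and let $\epsilon,p$ be as above.
  Consider algorithms that achieve the two error rates for all $G$ and $\rho$, and that learn about $G$ and $\rho$ only through samples and products of samples.
  \begin{enumerate}
    \item{}[Samples] If $2\le d\le n$ is a power of two, then in the worst case at least $\log_2(d^2/p)-3$ samples are needed, even for exact monomial representations.
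    \item{}[Noise] No such algorithm tolerates entrywise errors of size $12\epsilon/n$.
    \item{}[Runtime] In the worst case at least $3n^2/4$ entries of $\pi$ must be read.
  \end{enumerate}
\end{result}

In particular, a relation between the noise level and $\epsilon$ cannot be avoided.
One is also implicit in Ref.~\cite{mrbg}, whose invariance test can accept only when the entrywise error is $O(\epsilon/(n\sqrt d))$.
We leave open whether nearly quadratic time is possible for dense representations when $d$ is close to $n$.
Our constants are not optimized, and we have not implemented the algorithms.

Several ingredients come from earlier work.
From Ref.~\cite{mrbg} we take the division into an invariance test and an irreducibility test, the spectral rounding of a group average, and the use of the dimension of the commutant as the quantity to be estimated.
Ref.~\cite{mrbg} also observed that $O(\log(d/p))$ samples approximate the group average, in the spirit of the Alon--Roichman theorem~\cite{ar}.
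Iterated averaging is used in Refs.~\cite{dixon,replab}, and the random subproducts behind our version of it are due to Erd\H{o}s and R\'enyi~\cite{er}.
We also use random test vectors~\cite{freivalds,hutchinson}, row sampling~\cite{fkv,rv}, and the power method with a random start~\cite{kw}.
The speedup has two sources.
The distance from $\pi$ to the invariant projections is captured by one scalar, which matrix-vector products suffice to estimate.
Irreducibility is read from an averaging map applied to a few random matrices, in place of roughly $d^2$ character values, and this map can be compressed to matrices of size $O(d\log d)$.

Sec.~\ref{sec:setting} fixes notation.
Secs.~\ref{sec:inv} and~\ref{sec:irr} contain the tests for invariance and irreducibility.
Sec.~\ref{sec:time} combines them to prove Results~\ref{res:main} and~\ref{res:fast}.
Two proofs are deferred to App.~\ref{app:proofs}, and Result~\ref{res:lower} is proved in App.~\ref{app:lower}.

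\section{Mathematical setting}
\label{sec:setting}

The representation $\rho$ is continuous, and $\trho$ is a measurable function on $G$ with
\begin{align*}
  \|\trho(g)-\rho(g)\|_F\le\delta\qquad\text{for all }g\in G.
\end{align*}
An entrywise error $\epsilon_0$ gives $\delta\le n\epsilon_0$.
The input $\pi$ is fixed before the samples are drawn.
Arithmetic, comparisons, square roots, and drawing a uniform or Gaussian number have unit cost.
Thus errors in $\pi$ and $\trho$ are covered, but rounding inside the tests is not analysed.

All projections are orthogonal, and a projection is \emph{invariant} if it commutes with $\rho$.
We write $\|\cdot\|_\infty$ for the operator norm.
Matrices form a Hilbert space under the Frobenius inner product.
For linear maps on this space, $\|\cdot\|_\infty$ and $\|\cdot\|_\hs$ denote the operator and Hilbert--Schmidt norms.
Let
\begin{align*}
  \sigma_g(X):=\rho(g)X\rho(g)^\dagger,\qquad P:=\ee_g\,\sigma_g ,
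\end{align*}
with $g$ Haar-random.
Then $P$ is the orthogonal projection onto the commutant of $\rho$.

Let $\Delta(X)$ be the Frobenius distance from $X$ to the set of all invariant projections, including $0$.
Put
\begin{align*}
  H:=\tfrac12(\pi+\pi^\dagger),\qquad a:=\|\pi-H\|_F,\qquad \Delta:=\Delta(H).
\end{align*}
For every projection $Q$ we have $\|\pi-Q\|_F^2=a^2+\|H-Q\|_F^2$. Hence $\Delta(\pi)^2=a^2+\Delta^2$.

A \emph{Gaussian} vector or matrix has independent standard complex normal entries.
We use four standard facts.
\begin{enumerate}
  \item[(F1)] For Gaussian $x$, $\ee\|Bx\|^2=\|B\|_F^2$ and $\ee\|Bx\|^4\le2\|B\|_F^4$.
  \item[(F2)] Let $\ell(p)$ be the least odd integer $\ge8\ln(1/p)$. If each of $\ell(p)$ independent variables lies in an interval $I$ with probability at least $3/4$, then their median lies in $I$ with probability at least $1-p$. This follows from Hoeffding's inequality.
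  \item[(F3)] \cite[Thm.~1.1]{tropp} Take a sum of independent positive semi-definite $m\times m$ matrices of norm at most $R$, whose expectation has spectrum in $[\mu_-,\mu_+]$. For $\eta\in(0,1)$, the spectrum of the sum lies in $[(1-\eta)\mu_-,(1+\eta)\mu_+]$ except with probability $2m\exp(-\eta^2\mu_-/(3R))$.
  \item[(F4)] \cite[Thm.~1.6]{tropp} For $\eta\in(0,1)$, the average of $t$ i.i.d.\ unitary $m\times m$ matrices is within $\eta$ of its expectation in operator norm, except with probability $2m\exp(-t\eta^2/10)$.
\end{enumerate}

\section{The invariance certificate}
\label{sec:inv}

\subsection{Estimating the distance to an invariant projection}

If $H$ is a projection, then $(\ii-H)\rho(g)H$ is the part of $\rho(g)$ that leaks out of its range.
For any Hermitian $H$ we define
\begin{align*}
  Z(g):=\|(\ii-H)\rho(g)H\|_F^2,\qquad z:=\big(\ee_gZ(g)\big)^{1/2}.
\end{align*}
The mean leakage $z$ agrees with $\Delta$ to first order, with no factor depending on the dimension.
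We do not need to know beforehand that $H$ is close to a projection.

\begin{proposition}
  \label{prop:leak}
  Every Hermitian $H$ satisfies
  \begin{align*}
    \max\{\tfrac12,1-\Delta\}\,\Delta\le z\le(1+2\Delta)\,\Delta,
    \qquad
    \sqrt{Z(g)}\le(1+\|\ii-H\|_\infty)\,\Delta\quad\text{for all }g.
  \end{align*}
\end{proposition}

\begin{proof}
  Put $A:=P(H)$ and $V:=P(H^2)-A^2=\ee_g(\sigma_g(H)-A)^2$.
  Then $V$ is positive semi-definite and $\tr V=\|H-A\|_F^2$.
  Work in an eigenbasis of $A$, with eigenvalues $\lambda_j$.
  Let $\mu_j$ be the smaller and $\nu_j$ the larger of $|\lambda_j|$ and $|1-\lambda_j|$.

  For an invariant projection $Q$ we have $\|H-Q\|_F^2=\tr V+\|A-Q\|_F^2$.
  Moreover $\|A-Q\|_F^2=\tr A^2+\sum_jQ_{jj}(1-2\lambda_j)$ with $Q_{jj}\in[0,1]$.
  This is minimized by the spectral projection of $A$ for the eigenvalues above $1/2$, which is invariant. Therefore
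  \begin{align}
    \label{eq:dist}
    \Delta^2=\sum_j(\mu_j^2+V_{jj}).
  \end{align}
  Next, $Z(g)=\tr[(\ii-H)^2\sigma_g(H^2)]$ and $P((\ii-H)^2)=(\ii-A)^2+V$. Since $P$ is an orthogonal projection,
  \begin{align*}
    z^2=\tr\big[((\ii-A)^2+V)(A^2+V)\big]
    =\sum_j\nu_j^2(\mu_j^2+V_{jj})+\Big(\sum_j\mu_j^2V_{jj}+\tr V^2\Big).
  \end{align*}
  By~\eqref{eq:dist}, the last bracket lies between $0$ and $\tr V\,(\max_j\mu_j^2+\tr V)\le\Delta^4$.
  Also $\mu_j\le\Delta$, so $\max\{\frac12,1-\Delta\}\le\nu_j\le1+\Delta$.
  The bounds on $z$ follow, because $(1+\Delta)^2+\Delta^2\le(1+2\Delta)^2$.

  For the last claim, take a nearest invariant projection $Q$ and use
  \begin{align*}
    (\ii-H)\rho(g)H=(\ii-H)\rho(g)(H-Q)+(Q-H)Q\rho(g).
  \end{align*}
\end{proof}

\subsection{The full certificate}

Alg.~\ref{alg:inv} estimates $z$ using matrix-vector products only.
It draws independent copies of a random matrix $U$.
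For Result~\ref{res:main}, $U$ is a Haar sample; for Result~\ref{res:fast}, it is a product of stored samples.
The parameter $\gamma$ sets the gap between accepted and rejected distances.

\begin{algorithm}[H]
  \caption{Invariance certificate}
  \label{alg:inv}
  \textbf{Input:} $\pi$, $\epsilon$, $\gamma$, $p$.
  \begin{algorithmic}[1]
    \State Compute $H$ and $a$. Set $\ell=\ell(p/2)$ and $b=\lceil7200/\gamma^2\rceil$.
    \State Compute $\|(\ii-H)Hx\|^2$ for $\ell$ Gaussian vectors $x$. If the median exceeds $1$, \textbf{return} \emph{False}.
    \State Form $\ell$ averages, each of $b$ values $\|(\ii-H)UHx\|^2$ with fresh $U$ and fresh Gaussian $x$.
    \State Let $\hat z^2$ be the median of these averages, with $\hat z\ge0$.
    \State \textbf{Return} \emph{True} if $\sqrt{a^2+\hat z^2}\le(1-\gamma/2)\epsilon$, and \emph{False} otherwise.
  \end{algorithmic}
\end{algorithm}

Call $H$ \emph{bounded} if its spectrum lies in $[-1,2]$, that is, if $\|H\|_\infty\le2$ and $\|\ii-H\|_\infty\le2$.

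\begin{theorem}
  \label{thm:inv}
  Let $0<\gamma\le1/2$ and $\epsilon\le\gamma/50$.
  Suppose that $\|U-\rho(h)\|_F\le\gamma\epsilon/50$ for some random element $h\in G$.
  If $H$ is bounded, suppose also that $z_*:=(\ee\,Z(h))^{1/2}$ satisfies
  \begin{align}
    \label{eq:source}
    |z_*-z|\le\gamma\Delta/10.
  \end{align}
  Then, with probability at least $1-p$, Alg.~\ref{alg:inv} returns \emph{False} if $\Delta(\pi)>\epsilon$ and \emph{True} if $\Delta(\pi)\le(1-\gamma)\epsilon$.
\end{theorem}

Condition~\eqref{eq:source} holds trivially when $h$ is Haar-random.

\begin{proof}
  If $H$ is not bounded, then $\Delta>1$ and $\|(\ii-H)H\|_\infty>2$.
  Each value in line~2 is then at least $4|\xi|^2$ for a standard complex normal $\xi$, so it exceeds $1$ with probability at least $e^{-1/4}>3/4$.
  By (F2), line~2 correctly rejects except with probability $p/2$.
  From now on $H$ is bounded.

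  If $\Delta(\pi)\le\epsilon$, then Prop.~\ref{prop:leak} at the identity element gives $\|(\ii-H)H\|_F\le3\epsilon$.
  By Markov's inequality and (F2), line~2 rejects with probability at most $p/2$.

  Put $\eta:=\gamma\epsilon/50$, $\tilde Z:=\|(\ii-H)UH\|_F^2$ and $\tilde z:=(\ee\tilde Z)^{1/2}$.
  We have $|\tilde Z^{1/2}-Z(h)^{1/2}|\le4\eta$.
  Hence $|\tilde z-z_*|\le4\eta$, and Prop.~\ref{prop:leak} gives $\tilde Z^{1/2}\le3\Delta+4\eta$.
  By (F1), each value in line~3 has mean $\tilde z^2$ and second moment at most $2\ee\tilde Z^2\le2(3\Delta+4\eta)^2\tilde z^2$.
  By Chebyshev's inequality, an average $Y$ of $b$ values satisfies
  \begin{align*}
    |Y-\tilde z^2|\le\sqrt{8/b}\,(3\Delta+4\eta)\,\tilde z
  \end{align*}
  with probability at least $3/4$.
  As $\sqrt{8/b}\le\gamma/30$, this implies $|\sqrt Y-\tilde z|\le\gamma\Delta/10+\eta$.
  Combining this with (F2) and~\eqref{eq:source}, we obtain, except with probability $p/2$,
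  \begin{align*}
    |\hat z-z|\le\gamma\Delta/5+\gamma\epsilon/10 .
  \end{align*}

  If $\Delta\ge3\epsilon$, then $\hat z\ge(\frac12-\frac1{10})\Delta-\frac{\epsilon}{20}>\epsilon$, and line~5 correctly rejects.
  If $\Delta<3\epsilon$, then Prop.~\ref{prop:leak} gives $|z-\Delta|\le2\Delta^2\le0.12\,\gamma\Delta$, and so
  \begin{align*}
    \big|\sqrt{a^2+\hat z^2}-\Delta(\pi)\big|\le|\hat z-\Delta|\le0.32\,\gamma\Delta(\pi)+0.1\,\gamma\epsilon .
  \end{align*}
  Thus $\sqrt{a^2+\hat z^2}$ exceeds $(1-0.42\gamma)\epsilon$ when $\Delta(\pi)>\epsilon$.
  It is at most $(1-0.58\gamma)\epsilon$ when $\Delta(\pi)\le(1-\gamma)\epsilon$.
\end{proof}

\section{Irreducibility certificate}
\label{sec:irr}

Throughout this section, $Q$ is an unknown nonzero invariant projection with
\begin{align}
  \label{eq:promise}
  \|H-Q\|_F\le1/100 .
\end{align}
We must decide whether its range $K$ is irreducible.
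Since $\|H\|_F^2\le d$, the dimension $m:=\dim K$ is at most $2d$.
Note also that $\|H\|_\infty\le1.01$, and that $0.99\|v\|\le\|Hv\|\le1.01\|v\|$ for $v\in K$.

\subsection{The low-noise case}

Given Haar-random $g_1,\dots,g_r$, define
\begin{align*}
  M:=M_r\cdots M_1,\qquad M_t(X):=\tfrac12\big(X+\sigma_{g_t}(X)\big).
\end{align*}
Let $\tilde M$ be the same map with $\trho$ in place of $\rho$.
It averages over $2^r$ products of the samples, but applying it takes only $r$ conjugations.

\begin{algorithm}[H]
  \caption{Irreducibility certificate for low noise}
  \label{alg:low}
  \textbf{Input:} $H$, $p$, and samples $\trho(g_1),\dots,\trho(g_r)$.
  \begin{algorithmic}[1]
    \State Form $\ell(p/2)$ averages, each of $432$ values $\|\tilde M(Hxy^\dagger H)\|_F^2$ with fresh Gaussian vectors $x,y$.
    \State \textbf{Return} \emph{True} if the median of these averages is below $3/2$, and \emph{False} otherwise.
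  \end{algorithmic}
\end{algorithm}

\begin{theorem}
  \label{thm:low}
  Assume~\eqref{eq:promise}, $r\ge\log_2(d^2/p)+5$ and $\delta\le1/(100rd)$.
  With probability at least $1-p$, Alg.~\ref{alg:low} returns \emph{True} if $K$ is irreducible and \emph{False} if it is reducible.
\end{theorem}

Let $W(X):=HXH$. The algorithm estimates $N:=\|PW\|_\hs^2$.
For $H=Q$ this is the dimension of the commutant of $\rho$ on $K$.
The next statement shows that it still detects irreducibility under~\eqref{eq:promise}, regardless of the multiplicities in $\rho$.

\begin{proposition}
  \label{prop:count}
  If $K$ is irreducible, then $N\le1.05$. If $K$ is reducible, then $N\ge1.92$.
\end{proposition}

\begin{proof}
  The map $X\mapsto BXB^\dagger$ has trace $|\tr B|^2$. Hence $N=\tr(PW^2)=\ee_g|\tr(\rho(g)H^2)|^2$.
  With $Q^\perp:=\ii-Q$, invariance gives
  \begin{align*}
    \tr(\rho(g)H^2)=\tr(\rho(g)\,QH^2Q)+\tr(\rho(g)\,Q^\perp H^2Q^\perp).
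  \end{align*}
  The second term has modulus at most $\tr(Q^\perp H^2Q^\perp)=\|(H-Q)Q^\perp\|_F^2\le10^{-4}$.
  If $K$ is irreducible, then by Schur orthogonality the first term has mean square $\|QH^2Q\|_F^2/m\le1.01^4$.
  So $N\le(1.01^2+10^{-4})^2\le1.05$.

  If $K$ is reducible, write it as an orthogonal sum of two nonzero invariant subspaces.
  Their projections, normalized, are orthonormal elements $Y_1,Y_2$ of the commutant with $Y_j=QY_jQ$.
  Therefore $N=\|WP\|_\hs^2\ge\sum_j\|HY_jH\|_F^2\ge2\cdot0.99^4\ge1.92$.
\end{proof}

The second ingredient is the second-moment computation of Erd\H{o}s and R\'enyi~\cite{er}, written for conjugations.

\begin{proposition}
  \label{prop:halve}
  We have $PM=P$, and $\ee\|(M-P)X\|_F^2=2^{-r}\|X-P(X)\|_F^2$ for every fixed $X$.
\end{proposition}

\begin{proof}
  Each $M_t$ fixes the commutant pointwise and preserves its orthogonal complement.
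  For $Y$ in that complement,
  \begin{align*}
    \ee_{g_t}\|M_t(Y)\|_F^2=\tfrac12\|Y\|_F^2+\tfrac12\operatorname{Re}\langle Y,P(Y)\rangle=\tfrac12\|Y\|_F^2.
  \end{align*}
  Apply this $r$ times, starting from $Y=X-P(X)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:low}]
  We have $\|W\|_\hs=\|H\|_F^2\le d$.
  Summing Prop.~\ref{prop:halve} over an orthonormal basis gives $\ee\|(M-P)W\|_\hs^2\le2^{-r}d^2\le p/32$.
  Since $P(M-P)=0$, Markov's inequality shows that, except with probability $p/2$,
  \begin{align*}
    N\le\|MW\|_\hs^2\le N+1/16 .
  \end{align*}
  Replacing $\rho$ by $\trho$ changes each contraction $M_t$ by at most $3\delta/2$ in operator norm.
  Hence $\|\tilde M-M\|_\infty\le(1+3\delta/2)^r-1\le3r\delta$, and $\|(\tilde M-M)W\|_\hs\le0.03$.
  By Prop.~\ref{prop:count}, the number $\tilde N:=\|\tilde MW\|_\hs^2$ is then at most $1.2$ if $K$ is irreducible, and at least $1.83$ otherwise.

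  Now fix the samples.
  Each value in line~1 has mean $\tilde N$.
  Applying (F1) first in $x$ and then in $\bar y$ bounds its second moment by $4\tilde N^2$.
  By Chebyshev's inequality, an average of $432$ values is within $\tilde N/6$ of $\tilde N$ with probability at least $3/4$.
  Since $\frac76\cdot1.2<\frac32<\frac56\cdot1.83$, (F2) finishes the proof.
\end{proof}

\subsection{The noisy case}

Alg.~\ref{alg:low} works with $n\times n$ matrices, and its analysis needs $\delta$ to shrink with $d$.
We now remove both restrictions by compressing the samples and testing a gap between singular values.

Let $q_i:=\|He_i\|^2/\|H\|_F^2$.
A \emph{sketch} is a $k\times n$ matrix $S$ with independent rows, each equal to $e_i^\dagger/\sqrt{kq_i}$ with probability $q_i$.
Every fixed matrix $Y$ with $n$ rows satisfies
\begin{align}
  \label{eq:sketch}
  \ee\|SY\|_F^2=\sum_{i:\,q_i>0}\|e_i^\dagger Y\|^2\le\|Y\|_F^2 .
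\end{align}
Below, $C$ is a sufficiently large absolute constant.

\begin{algorithm}[H]
  \caption{Irreducibility certificate}
  \label{alg:noisy}
  \textbf{Input:} $H$, $p$.
  \begin{algorithmic}[1]
    \State Set $r=\lceil C\log(d/p)\rceil$, $L=\lceil C\log d\rceil$ and $k=dL$. Draw samples $\trho(g_1),\dots,\trho(g_r)$.
    \For{$\ell(p/2)$ rounds}
      \State Draw independent sketches $S_1,S_2$ and independent uniform indices $t_1,\dots,t_L\in\{1,\dots,r\}$.
      \State Compute the $k\times k$ matrices $B_j=(S_2\,\trho(g_{t_j}))(HS_1^\dagger)$. They define $\Psi(X)=\frac1L\sum_jB_jXB_j^\dagger$.
      \State Draw Gaussian $k\times k$ matrices $X,Y$.
      \State Compute the $2\times2$ Gram matrix $\Gamma$ of $(\Psi^\dagger\Psi)^LX$ and $(\Psi^\dagger\Psi)^LY$.
      \State Vote \emph{True} if $\det\Gamma<3^{-4L}$, and \emph{False} otherwise.
    \EndFor
    \State \textbf{Return} the majority vote.
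  \end{algorithmic}
\end{algorithm}

\begin{theorem}
  \label{thm:noisy}
  Assume~\eqref{eq:promise} and $\delta\le10^{-3}$.
  With probability at least $1-p$, Alg.~\ref{alg:noisy} returns \emph{True} if $K$ is irreducible and \emph{False} if it is reducible.
\end{theorem}

The two sketches must be independent, so that~\eqref{eq:sketch} can be used on both sides of the error terms.
The proof rests on two propositions, which are proved in App.~\ref{app:proofs}.
We write $s_1\ge s_2\ge\cdots$ for singular values, padded with zeros.

\begin{proposition}
  \label{prop:embed}
  With probability at least $1-\frac1{16}-\frac1{200}$, a sketch satisfies $0.94\|v\|\le\|Sv\|\le1.06\|v\|$ for all $v\in K$.
\end{proposition}

\begin{proposition}
  \label{prop:power}
  Fix $\Psi$. With probability at least $0.99$ over $X$ and $Y$, the vote is \emph{True} if $s_1(\Psi)s_2(\Psi)\le1/4$, and \emph{False} if $s_1(\Psi)s_2(\Psi)\ge2/5$.
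\end{proposition}

\begin{proof}[Proof of Thm.~\ref{thm:noisy}]
  Let $J$ be an $n\times m$ isometry with range $K$, and put $\rho_K(g):=J^\dagger\rho(g)J$.
  Let $\sigma^K_g$ be conjugation by $\rho_K(g)$, a unitary map on a space of dimension $m^2\le4d^2$, and let $P^K:=\ee_g\sigma_g^K$.
  By (F4), except with probability $p/2$,
  \begin{align*}
    \Big\|\frac1r\sum_{t=1}^r\sigma^K_{g_t}-P^K\Big\|_\infty\le\frac1{40}.
  \end{align*}
  Fix samples with this property.
  The rounds are now independent, so by (F2) it is enough to show that one round votes correctly with probability at least $3/4$.

  Put $\Phi:=\frac1L\sum_j\sigma^K_{g_{t_j}}$ and $A_i:=S_iJ$. Since $\rho(g)Q=J\rho_K(g)J^\dagger$,
  \begin{align*}
    B_j=A_2\,\rho_K(g_{t_j})A_1^\dagger+E_j,
    \qquad
    E_j:=S_2\big(\trho(g_{t_j})H-\rho(g_{t_j})Q\big)S_1^\dagger .
  \end{align*}
  The bracket has Frobenius norm at most $1.01\delta+0.01\le0.012$.
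  Using~\eqref{eq:sketch} once for each sketch gives $\ee\|E_j\|_F^2\le0.012^2$.
  Consider three events.
  \begin{enumerate}
    \item[(a)] $\|\Phi-P^K\|_\infty\le1/20$. By (F4) applied to the random indices, this fails with probability at most $1/100$.
    \item[(b)] The $m$ singular values of $A_1$ and of $A_2$ lie in $[0.94,1.06]$. By Prop.~\ref{prop:embed}, this fails with probability at most $1/8+1/100$.
    \item[(c)] $\frac1L\sum_j\|E_j\|_F^2\le0.048^2$. By Markov's inequality, this fails with probability at most $1/16$.
  \end{enumerate}
  Suppose all three hold.
  Let $\mathcal A_i(Y):=A_iYA_i^\dagger$ and $\Psi_0:=\mathcal A_2\Phi\mathcal A_1^\dagger$.
  By (b), the maps $\mathcal A_i$ are injective with singular values in $[0.94^2,1.06^2]$, so
  \begin{align*}
    0.78\,s_i(\Phi)\le s_i(\Psi_0)\le1.263\,s_i(\Phi)\qquad\text{for all }i.
  \end{align*}
  By (b), (c) and the Cauchy--Schwarz inequality,
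  \begin{align*}
    \|\Psi-\Psi_0\|_\infty\le\frac1L\sum_j\big(2\cdot1.06^2\,\|E_j\|_\infty+\|E_j\|_\infty^2\big)\le0.111 .
  \end{align*}
  Weyl's inequality now gives $|s_i(\Psi)-s_i(\Psi_0)|\le0.111$.

  If $K$ is reducible, the contraction $\Phi$ fixes a space of dimension at least two, so $s_2(\Phi)=1$.
  Then $s_1(\Psi)s_2(\Psi)\ge0.669^2>2/5$.
  If $K$ is irreducible, then $P^K$ has rank one by Schur's lemma, and (a) gives $s_2(\Phi)\le1/20$.
  Then $s_1(\Psi)s_2(\Psi)\le1.374\cdot0.175<1/4$.
  By Prop.~\ref{prop:power}, the round errs with probability at most $\frac3{16}+\frac3{100}<\frac14$.
\end{proof}

\section{Time Complexity}
\label{sec:time}

The complete test first returns \emph{False} unless $1/2\le\|\pi\|_F^2\le2n$. After this check, $d\le2n$.
It then runs Alg.~\ref{alg:inv} with $\gamma=1/2$.
If that returns \emph{True}, it runs an irreducibility test on $H$ and returns the answer.
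The case $H=0$ never reaches this last step, because then $a>\epsilon$.

The answer is correct whenever both subroutines meet their guarantees.
Suppose first that $\pi$ is $(\epsilon/2)$-close to the projection onto an irreducible subspace.
Then the norm check passes and both subroutines accept.
Suppose next that $\pi$ is not $\epsilon$-close to any such projection, and that the norm check passes.
If $\Delta(\pi)>\epsilon$, then Alg.~\ref{alg:inv} rejects.
Otherwise $\pi$ is $\epsilon$-close to an invariant projection $Q$.
This $Q$ is nonzero by the norm check, satisfies~\eqref{eq:promise}, and has reducible range, so the irreducibility test rejects.

\begin{proof}[Proof of Result~\ref{res:main}]
  Here $\delta\le\epsilon/100$.
  Use Alg.~\ref{alg:inv} with Haar samples and Alg.~\ref{alg:noisy}, each with failure probability $p/2$.
  Thms.~\ref{thm:inv} and~\ref{thm:noisy} give the error rates.

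  Alg.~\ref{alg:inv} uses $O(\log(1/p))$ samples and matrix-vector products.
  Alg.~\ref{alg:noisy} spends $O(n^2\log(d/p))$ on drawing its samples and computing the $q_i$.
  In each round, $S_2\trho(g_{t_j})$ and $HS_1^\dagger$ are formed by copying and scaling $k$ rows and $k$ columns.
  Their product splits into $\lceil n/k\rceil$ products of $k\times k$ matrices.
  Line~6 takes $O(L^2)$ further products of that size.
  One round therefore costs
  \begin{align*}
    O(Lnk^{\omega-1}+L^2k^\omega)=O(nd^{\,\omega-1}\log^{\omega+2}d),
  \end{align*}
  and there are $O(\log(1/p))$ rounds.
\end{proof}

The same proof replaces $\epsilon/2$ by $(1-\gamma)\epsilon$ for any $\gamma\in(0,1/2]$, provided that $\epsilon\le\gamma/50$ and $\delta\le\gamma\epsilon/50$.
This costs $O(\gamma^{-2}\log(1/p))$ samples and matrix-vector products in Alg.~\ref{alg:inv}.

\begin{proof}[Proof of Result~\ref{res:fast}]
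  Here $\delta\le\min\{\epsilon,1/d\}/(200r)$.
  Draw $r$ samples once, and use them in both subroutines.
  Thm.~\ref{thm:low} applies to Alg.~\ref{alg:low} with failure probability $p/2$.

  In Alg.~\ref{alg:inv}, run with failure probability $p/4$, take
  \begin{align*}
    U=\trho(g_r)^{c_r}\cdots\trho(g_1)^{c_1},\qquad h=g_r^{c_r}\cdots g_1^{c_1},
  \end{align*}
  with fresh uniform bits $c_t$.
  The element $h$ appears only in the analysis, and $U$ is applied to a vector one factor at a time.
  Telescoping gives $\|U-\rho(h)\|_F\le(1+\delta)^r-1\le2r\delta\le\epsilon/100$.

  We check~\eqref{eq:source}, conditionally on the samples.
  Let $H$ be bounded and let $Q$ be a nearest invariant projection.
  We may assume $\Delta>0$, since otherwise $z_*=z=0$.
  From $H^2-Q=H(H-Q)+(H-Q)Q$ we get $\|H^2-Q\|_F\le3\Delta$.
  In the same way, $\|(\ii-H)^2-(\ii-Q)\|_F\le3\Delta$.
  The average of $\sigma_h$ over the bits is $M$, and $(M-P)(H^2)$ is orthogonal to the commutant. Hence
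  \begin{align*}
    z_*^2-z^2=\tr\Big[\big((\ii-H)^2-(\ii-Q)\big)\,(M-P)(H^2)\Big].
  \end{align*}
  Prop.~\ref{prop:halve} gives $\ee\|(M-P)(H^2)\|_F^2\le9\cdot2^{-r}\Delta^2$.
  As $2^r\ge2^{19}/p$, Markov's inequality gives $\|(M-P)(H^2)\|_F\le\Delta/120$ except with probability $p/4$.
  Then $|z_*^2-z^2|\le\Delta^2/40$.
  Since $z\ge\Delta/2$, we obtain $|z_*-z|\le\Delta/20$, which is~\eqref{eq:source}.
  The three failure probabilities add up to $p$.

  A conjugation by $\trho(g)$ takes $2n$ matrix-vector products, because $BXB^\dagger=(B(BX)^\dagger)^\dagger$.
  Each of the $O(\log(1/p))$ values computed by the two subroutines therefore costs $O(n^2+rn\tau)=O(rn\tau)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{gp} K.~Gatermann and P.~A.~Parrilo, ``Symmetry groups, semidefinite programs, and sums of squares,'' J.~Pure Appl.\ Algebra \textbf{192}, 95 (2004).

\bibitem{replab} D.~Rosset, F.~Montealegre-Mora and J.-D.~Bancal, ``RepLAB: a computational/numerical approach to representation theory,'' arXiv:1911.09154.

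\bibitem{dixon} J.~D.~Dixon, ``Computing irreducible representations of groups,'' Math.\ Comp.\ \textbf{24}, 707 (1970).

\bibitem{bf} L.~Babai and K.~Friedl, ``Approximate representation theory of finite groups,'' Proc.\ 32nd FOCS, 733 (1991).

\bibitem{mm} T.~Maehara and K.~Murota, ``Algorithm for error-controlled simultaneous block-diagonalization of matrices,'' SIAM J.\ Matrix Anal.\ Appl.\ \textbf{32}, 605 (2011).

\bibitem{mrbg} F.~Montealegre-Mora, D.~Rosset, J.-D.~Bancal and D.~Gross, ``Certifying numerical decompositions of compact group representations,'' arXiv preprint (January 2021).

\bibitem{olver} S.~Olver, ``Representations of the symmetric group are decomposable in polynomial time,'' arXiv:2211.12592.

\bibitem{alman} J.~Alman, R.~Duan, V.~Vassilevska Williams, Y.~Xu, Z.~Xu and R.~Zhou, ``More asymmetry yields faster matrix multiplication,'' Proc.\ SODA (2025).

\bibitem{openai} OpenAI, ``An upper bound of 9/4 for the matrix multiplication exponent,'' preprint, github.com/openai/math (2026).

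\bibitem{ar} N.~Alon and Y.~Roichman, ``Random Cayley graphs and expanders,'' Random Structures Algorithms \textbf{5}, 271 (1994).

\bibitem{er} P.~Erd\H{o}s and A.~R\'enyi, ``Probabilistic methods in group theory,'' J.~Analyse Math.\ \textbf{14}, 127 (1965).

\bibitem{freivalds} R.~Freivalds, ``Probabilistic machines can use less running time,'' Proc.\ IFIP Congress, 839 (1977).

\bibitem{hutchinson} M.~F.~Hutchinson, ``A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines,'' Comm.\ Statist.\ Simulation Comput.\ \textbf{18}, 1059 (1989).

\bibitem{fkv} A.~Frieze, R.~Kannan and S.~Vempala, ``Fast Monte-Carlo algorithms for finding low-rank approximations,'' J.~ACM \textbf{51}, 1025 (2004).

\bibitem{rv} M.~Rudelson and R.~Vershynin, ``Sampling from large matrices: an approach through geometric functional analysis,'' J.~ACM \textbf{54}, 21 (2007).

\bibitem{kw} J.~Kuczy\'nski and H.~Wo\'zniakowski, ``Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start,'' SIAM J.\ Matrix Anal.\ Appl.\ \textbf{13}, 1094 (1992).

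\bibitem{tropp} J.~A.~Tropp, ``User-friendly tail bounds for sums of random matrices,'' Found.\ Comput.\ Math.\ \textbf{12}, 389 (2012); arXiv:1004.4389.

\end{thebibliography}

\appendix

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Prop.~\ref{prop:embed}]
  View $QHS^\dagger SHQ$ as an operator on $K$.
  It is a sum of $k$ independent positive semi-definite terms $QHe_ie_i^\dagger HQ/(kq_i)$, each of norm at most $\|H\|_F^2/k\le1/L$.
  Since $He_i=0$ whenever $q_i=0$, its expectation is $QH^2Q$, whose spectrum on $K$ lies in $[0.99^2,1.01^2]$.
  Apply (F3) with $\eta=1/100$ and $m\le2d$.
  For large $C$, we obtain except with probability $1/200$ that
  \begin{align*}
    0.98\|v\|\le\|SHv\|\le1.02\|v\|\qquad\text{for all }v\in K.
  \end{align*}
  By~\eqref{eq:promise}, \eqref{eq:sketch} and Markov's inequality, $\|S(Q-H)\|_F\le0.04$ except with probability $1/16$.
  Finally, $Sv=SHv+S(Q-H)v$ for $v\in K$.
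\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:power}]
  Expand $X$ and $Y$ in an orthonormal eigenbasis of $\Psi^\dagger\Psi$.
  The coordinates $x_i,y_i$, for $1\le i\le k^2$, are independent standard complex normals.
  With $s_i=s_i(\Psi)$, Lagrange's identity gives
  \begin{align*}
    \det\Gamma=\sum_{i<j}(s_is_j)^{4L}\,|x_iy_j-x_jy_i|^2 .
  \end{align*}
  If $s_1s_2\le1/4$, then $\ee\det\Gamma\le k^4\,4^{-4L}$.
  The vote is then \emph{False} with probability at most $(dL\,(3/4)^L)^4$, which is below $1/100$ for large $C$.

  If $s_1s_2\ge2/5$, a vote of \emph{True} forces $|x_1y_2-x_2y_1|^2<(5/6)^{4L}$.
  The left-hand side has a fixed distribution with no atom at zero.
  For large $C$, this event also has probability below $1/100$.
\end{proof}

\section{Lower bounds}
\label{app:lower}

We prove the three parts of Result~\ref{res:lower} in turn.
The first rests on the familiar fact that $\ff_2^{w}$ needs $w$ generators, which is also why the Alon--Roichman theorem~\cite{ar} is tight.

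\begin{proof}[Samples]
  Let $d=2^w$ and let $G_0$ be the $w$-qubit Pauli group, which acts irreducibly on $\cc^d$ by monomial matrices.
  Forgetting phases gives a surjective homomorphism $\varphi:G_0\to\ff_2^{2w}$.
  For each of the $d^2-1$ nonzero linear functionals $f$ on $\ff_2^{2w}$, put $G_f:=\ker(f\circ\varphi)$.
  This subgroup of index two is the centralizer of a non-scalar Pauli matrix, so it acts reducibly on $\cc^d$.

  For all these groups let $\rho(g)=g\oplus\ii_{n-d}$ and $\pi=\ii_d\oplus0$.
  The input $\pi$ must be accepted for $G_0$.
  For $G_f$, every irreducible subspace has dimension less than $d$.
  Projections of different ranks are at Frobenius distance at least $1$, so $\pi$ must be rejected.

  Suppose the algorithm uses at most $r$ samples. By adding unused samples, we may pass to $r':=\max\{r,2w\}$.
  Products of samples carry no further information, since they can be computed from the matrices.
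  Let $\mathbb P_0$ be the law of $r'$ samples from $G_0$.
  Let $\mathbb P_1$ be the law of $r'$ samples from $G_f$, for a uniformly random $f\neq0$.
  If $F$ counts the nonzero functionals that vanish on the images of all samples, then
  \begin{align*}
    \frac{d\mathbb P_1}{d\mathbb P_0}=\frac{2^{r'}F}{d^2-1},
  \end{align*}
  which is at least $1$ whenever $F\ge1$.
  The sum of the two error probabilities of any test is at least $\ee_0\min\{1,d\mathbb P_1/d\mathbb P_0\}$. Hence $2p\ge\mathbb P_0(F\ge1)$.

  Under $\mathbb P_0$, the count $F$ has mean $\mu=(d^2-1)2^{-r'}<1$.
  Distinct nonzero functionals over $\ff_2$ are linearly independent, so the events counted by $F$ are pairwise independent and $\ee_0F^2\le\mu+\mu^2$.
  By the Cauchy--Schwarz inequality,
  \begin{align*}
    2p\ge\mathbb P_0(F\ge1)\ge\frac{\mu}{1+\mu}\ge\frac38\,d^2\,2^{-r'}.
  \end{align*}
  Since $p\le1/8$, this excludes $r'=2w$. Thus $r'=r$ and $2^r\ge d^2/(8p)$.
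\end{proof}

\begin{proof}[Noise]
  Let $u,v$ be two columns of the unitary $n\times n$ Fourier matrix.
  Put $u':=\cos\theta\,u+\sin\theta\,v$ with $\sin\theta=\sqrt2\,\epsilon$.
  Define two representations of $G=\{\pm1\}$ by
  \begin{align*}
    \rho(-1)=\ii-2uu^\dagger,\qquad\rho'(-1)=\ii-2u'u'^\dagger .
  \end{align*}
  All entries of $u$ and $v$ have modulus $n^{-1/2}$, and
  \begin{align*}
    u'u'^\dagger-uu^\dagger=\sin^2\theta\,(vv^\dagger-uu^\dagger)+\sin\theta\cos\theta\,(uv^\dagger+vu^\dagger).
  \end{align*}
  So the entries of $\rho$ and $\rho'$ differ by at most $8\sin\theta/n<12\epsilon/n$.
  The function $\trho:=\rho$ is therefore an admissible approximation of both.

  The input $\pi=uu^\dagger$ must be accepted for $\rho$.
  The irreducible subspaces of $\rho'$ are the line through $u'$ and the lines orthogonal to it.
  The projection onto the former is at distance $2\epsilon$ from $\pi$.
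  The projections onto the latter are at distance at least $\sqrt2\cos\theta>\epsilon$.
  So $\pi$ must be rejected for $\rho'$, although the algorithm receives identical data in both cases.
\end{proof}

\begin{proof}[Runtime]
  Take the projection $\pi$ onto an irreducible subspace, and add $3$ to a uniformly random entry.
  The entries of a projection have modulus at most $1$, so the new matrix must be rejected.
  If the algorithm reads at most $t$ entries, its acceptance probabilities on the two inputs differ by at most $t/n^2$.
  Hence $t\ge(1-2p)n^2\ge3n^2/4$.
\end{proof}

\end{document}
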